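\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{primitive}[theorem]{Primitive}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CT}{\mathcal{T}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\branch}{\mathbf{branch}}
\newcommand{\cost}{\mathbf{cost}}
\newcommand{\heur}{\mathbf{heur}}
\newcommand{\hlocal}{\mathbf{hlocal}}
\newcommand{\hparent}{\mathbf{hparent}}
\newcommand{\Test}{\mathbf{Test}}
\newcommand{\Search}{\mathbf{Search}}
\newcommand{\ket}[1]{|#1\rangle}
\SetArgSty{textnormal}

\title{A Short Proof of the Universal Quantum Speedup for\\ Branch-and-Bound and Tree-Search Algorithms}
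\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Branch-and-Bound is the standard exact method for integer programming, and a good search heuristic often lets it stop after seeing a small part of its tree. Chakrabarti, Minssen, Yalovetzky and Pistoia gave a quantum speedup that holds instance by instance: if the classical algorithm makes $Q$ queries on a tree of depth $d$, then $\tilde{O}(\sqrt{Q}\,d)$ quantum queries suffice. We give a short, self-contained proof of their theorem for the whole class of Branch-Local heuristics, including those whose values can decrease along a branch. Our algorithm does not estimate the size of any tree and does not reconstruct the subtree explored classically. It is a classical depth-first search whose stack is pruned by the basic quantum walk test for a marked node. The analysis consists of one counting lemma and one sum. The same argument gives the speedup for heuristic tree search.
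\end{abstract}

\section{Introduction}

Mixed Integer Programs are usually solved by Branch-and-Bound, which organizes relaxations of the program into a tree. A solver visits this tree in an order chosen by a heuristic, and stops once it can certify that its best solution is nearly optimal. The visited part may be exponentially smaller than the whole. A quantum algorithm whose cost is the square root of the size of the whole tree can therefore lose to the classical solver.

Chakrabarti, Minssen, Yalovetzky and Pistoia~\cite{CMYP} call a speedup \emph{universal} when it is measured, on each input, against the work that the classical algorithm really does. Their main theorem is a universal near-quadratic speedup for Branch-and-Bound. The purpose of this paper is to give that theorem a simple proof from first principles.

\subsection{Classical Branch-and-Bound}
\label{sec:model}

\subsubsection{Branch-and-Bound}
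We work in the model of~\cite{CMYP}. The input is a finite tree $\CT$ with root $r$ and depth at most $d$. The oracle $\branch$ lists the children of a node from left to right. There are at most $\Delta$ of them, where $\Delta\ge2$ is a constant. The oracle $\cost$ gives each node a value in $\{1,\dots,c_{\max}\}$, and no child is cheaper than its parent. We exclude the trivial case in which $r$ is a leaf.

\begin{definition}[Branch-and-Bound Problem]
Given $\epsilon\ge0$, find an \emph{$\epsilon$-optimal leaf}: a leaf whose cost exceeds that of the cheapest leaf by at most $\epsilon$.
\end{definition}

The classical algorithm $\CA$ keeps a set of \emph{active} nodes, initially $\{r\}$. In each step it \emph{explores} one active node, replacing it by its children. The \emph{incumbent} is the cheapest leaf found so far; it will not matter whether a leaf counts as found when it becomes active or when it is explored. The algorithm stops and returns the incumbent $z$ once
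\begin{equation}
\label{eq:stop}
\cost(u)\ \ge\ \cost(z)-\epsilon\qquad\text{for every active node }u.
\end{equation}

\subsubsection{Search Heuristics}
The node that $\CA$ explores is the active node with the smallest value of a function $\heur$, which takes values in $\{1,\dots,h_{\max}\}$.

\begin{definition}[Branch-Local Heuristics, {\cite[Definition 1.2]{CMYP}}]
\label{def:local}
A heuristic is \emph{Branch-Local} if there is a fixed function $f$ such that, for each path $r=v_0,v_1,\dots,v_j$ down the tree,
\[
\heur(v_j)=f\big(\hlocal(v_j),\hparent(v_0),\dots,\hparent(v_{j-1}),j\big),
\]
where $\hlocal$ and $\hparent$ can each be evaluated with $O(1)$ queries.
\end{definition}

Constant degree and integer values are the conventions of~\cite[Assumptions 1--3]{CMYP}. Assumption~4 of that paper says that two active nodes are never tied. We need slightly less: ties are allowed if $\CA$ resolves them in favor of the leftmost node. The quantum algorithm is given the heuristic, the bounds $d\ge1$ and $c_{\max},h_{\max}\ge2$, and quantum access to the oracles. Logarithms are to base two.

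\subsection{Discussion of Existing Results}
\label{sec:existing}

Montanaro~\cite{Mon18}, specializing a quantum walk of Belovs~\cite{Bel13}, detects a marked node in a tree of size $T$ with $O(\sqrt{Td})$ queries. Apers, Gily\'en and Jeffery~\cite{AGJ} find one with $\tilde O(\sqrt T d)$ queries. For Branch-and-Bound, Montanaro~\cite{Mon20} obtains a near-quadratic speedup over classical algorithms that must list all optimal leaves. None of these bounds benefits from an early stop of the classical search.

Ambainis and Kokainis~\cite{AK} obtained a universal speedup for depth-first search, with $\tilde O(\sqrt Q d^{3/2})$ queries when the classical search visits $Q$ nodes. They use quantum tree size estimation to describe roughly the first $2^m$ nodes visited, and search these nodes for $m=1,2,\dots$. Their result is also the tool behind the recent instance-wise speedup for integer programming in~\cite{AC}.

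The argument of~\cite{CMYP}, which is the only one we know of for general heuristics, follows the same plan. It imports three quantum primitives: tree search, tree size estimation, and minimum-leaf finding. Its core is a subtree generation procedure~\cite[Section 2.6]{CMYP}, which grows the two subtrees below the root alternately and is analyzed through invariants on the fraction of nodes included in the right order. The output is a threshold on $\heur$ for each of the two subtrees. Truncation at these thresholds is meant to keep the first $2^m$ explored nodes, and at most $4\cdot2^m$ nodes in all.

If $\heur$ has distinct values and increases along each branch, then $\CA$ explores the nodes in sorted order, and a binary search for a single threshold can replace that procedure. But Definition~\ref{def:local} also lets $\heur$ decrease, and then neither one threshold nor two will do. Take the complete binary tree of depth $d\ge6$. Give a node at depth $j$ the value $2(d-j)+2$ if it is a right child, and $2(d-j)+1$ otherwise. This heuristic produces depth-first search, with no ties. A truncation that keeps the first four explored nodes keeps a node at depth $2$. It therefore keeps the whole subtree of that node, which has $2^{d-1}-1>16$ nodes. So a proof for all Branch-Local heuristics needs a different mechanism. The one given below covers such heuristics as well.

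\subsection{Contributions of This Work}

\paragraph{Branch-and-Bound.} We prove the main theorem of~\cite{CMYP} (Theorem 1.3 there), with explicit logarithmic factors. Throughout, put
\[
\ell=\lceil\log h_{\max}\rceil,\qquad L=d(\ell+1).
\]

\begin{theorem}[Universal Speedup for Branch-and-Bound]
\label{thm:bnb}
Suppose that $\CA$ uses a Branch-Local heuristic and precision $\epsilon$, and stops after exploring $Q$ nodes. There is a quantum algorithm, which is not given $Q$, that with probability at least $1-\delta$ returns an $\epsilon$-optimal leaf within
\[
O\left(\sqrt Q\,\Big(L\log^2L+\sqrt d\,\log c_{\max}\Big)\log\frac{L\,\log(c_{\max})\log(2Q)}{\delta}\right)
\]
queries to $\branch$ and $\cost$.
\end{theorem}

Here $Q$ is at most the number $Q(\epsilon)$ of queries made by $\CA$, and at most any upper bound $T$ on the size of $\CT$. The bound is therefore
\[
\tilde O\left(\sqrt{Q(\epsilon)}\;d\,\log(c_{\max}h_{\max})\,\log\frac{\log T}{\delta}\right),
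\]
where $\tilde O$ hides only factors polylogarithmic in $d$, $\log c_{\max}$ and $\log h_{\max}$. The bound stated in~\cite{CMYP} is this one with the last logarithm squared.

\paragraph{Heuristic Tree Search.} In this problem some nodes are marked, and $\CA$ explores nodes in the order above until it finds a marked one. We also recover~\cite[Theorem 1.5]{CMYP}. (We do not treat the extension to global cutting planes in that paper.)

\begin{theorem}[Universal Speedup for Heuristic Tree Search]
\label{thm:ts}
Suppose that $\CA$ uses a Branch-Local heuristic and finds a marked node after exploring at most $Q\ge1$ nodes. There is a quantum algorithm, which is not given $Q$, that with probability at least $1-\delta$ returns a marked node within
$O\big(\sqrt Q\,L\log^2L\,\log(L\log(2Q)/\delta)\big)$ queries.
\end{theorem}

\paragraph{Techniques.} The only quantum step is a test that can certify that a small tree has no marked node, and that is safe to run on a tree of any size. We run a classical depth-first search over \emph{guesses} for the route to the node that $\CA$ finds. Each wrong guess confines the search to nodes that $\CA$ has already explored, and these sets of nodes overlap very little. Frequent cheap tests and rare expensive ones then remove all wrong guesses within $O(L)$ rounds.

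Everything is proved below, but several ideas are borrowed. The test, its two witness vectors, and the observation that it is safe on large trees come from~\cite{Bel13} and~\cite[Section 2]{Mon18}. Its analysis by a telescoping sum is in the spirit of Belovs, Jeffery and Yolcu~\cite{BJY}. Doubling a guess for the size is as in~\cite{Mon18,AK,CMYP}, and bisection on the cost is as in~\cite{Mon20}. Imitating best-first search by a depth-first search with local thresholds goes back to Korf~\cite{Korf}. Our schedule of budgets is a variant of the restart schedule of Luby, Sinclair and Zuckerman~\cite{LSZ}. What we believe to be new is the search of Section~\ref{sec:pruned}, which makes subtree generation and all three primitives of~\cite{CMYP} unnecessary.

\section{Proofs of Results}

Section~\ref{sec:prelim} presents the quantum test. Section~\ref{sec:framework} states the guarantee of our search routine, Theorem~\ref{thm:search}. We deduce Theorems~\ref{thm:ts} and~\ref{thm:bnb} from it in Sections~\ref{sec:ts} and~\ref{sec:bnb}, and prove it in Section~\ref{sec:pruned}.

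\subsection{Quantum Preliminaries}
\label{sec:prelim}

We store each node together with its path from $r$ and, as in~\cite{CMYP}, the values of $\hparent$ at its proper ancestors. The record of the parent is then obtained by deleting the last entry. The records of the children, and their values of $\heur$, are obtained with $O(1)$ queries. For every subtree $R$ and every marking used below, $O(1)$ queries decide whether a node of $R$ is marked and which of its children lie in $R$.

\begin{primitive}[Quantum Walk Test~\cite{Bel13,Mon18}]
\label{prim:test}
Let $R$ be such a subtree of $\CT$, with a known root $\rho$, and let $M\ge1$ and $0<\eta\le1/2$. There is a quantum algorithm $\Test(R,M)$ that makes $O(M\log(1/\eta))$ queries and either \emph{clears} $R$ or does not. With probability at least $1-\eta$ it is \emph{correct}, which means:
\begin{enumerate}
\item if $R$ has a marked node, then $R$ is not cleared, whatever its size;
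\item if $R$ has no marked node and $d|R|\le M^2$, then $R$ is cleared.
\end{enumerate}
\end{primitive}

\begin{proof}
Take an orthonormal basis $\{\ket v:v\in R\}$. With sums over children in $R$, let
\[
\psi_\rho=\ket\rho+\sqrt d\sum_{u\text{ child of }\rho}\ket u,\qquad
\psi_v=\ket v+\sum_{u\text{ child of }v}\ket u\quad(v\ne\rho).
\]
Call $v$ even or odd according to its distance from $\rho$. Vectors $\psi_v$ of the same parity have disjoint supports. Let $W_0$ negate $\psi_v$ for every unmarked even $v$ and fix the orthogonal complement of these vectors. Define $W_1$ likewise for odd $v$, and put $U=W_1W_0$. Each reflection costs $O(1)$ queries: from a basis state read off the relevant $v$ (the node itself or its parent), compute the mark and children of $v$, reflect, and uncompute.

Let $J=\lceil2M\rceil$. Prepare a counter in the uniform superposition over $0\le j<J$, apply $U^j$ to $\ket\rho$, and \emph{accept} if a measurement finds the counter still in the uniform superposition. The acceptance probability is $\|\alpha\|^2$, where $\alpha=\frac1J\sum_{j<J}U^j\ket\rho$.

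Suppose that $\rho=u_0,\dots,u_p$ is a path to a marked node. The vector $\phi=\sqrt d\,\ket\rho+\sum_{i=1}^p(-1)^i\ket{u_i}$ is orthogonal to $\psi_v$ for all $v\ne u_p$, so $U\phi=\phi$. Hence $\langle\phi,\alpha\rangle=\sqrt d$, and $\|\alpha\|^2\ge d/(d+p)\ge1/2$.

Suppose that no node is marked and $d|R|\le M^2$. Let $\xi=\ket\rho+\sqrt d\sum_{v\ne\rho}\ket v$. Then $\xi$ is a combination of the even $\psi_v$, and $\xi-\ket\rho$ is a combination of the odd $\psi_v$. Since $W_1$ fixes $\ket\rho$, we get $U\xi=-W_1\xi=\xi-2\ket\rho$. The sum defining $\alpha$ telescopes to $(\xi-U^J\xi)/(2J)$, so $\|\alpha\|^2\le\|\xi\|^2/J^2\le d|R|/J^2\le1/4$.

Repeat $O(\log(1/\eta))$ times, and clear $R$ if fewer than $3/8$ of the trials accept. The Chernoff bound finishes the proof.
\end{proof}

We use \emph{bisection} in the following form. Suppose that the indices $0,\dots,n$ have yes/no answers, and the answers at $0$ and $n$ are known and different. Evaluate the midpoint, keep the half whose ends differ, and repeat. After at most $\lceil\log n\rceil$ evaluations we have an index $i$ that answers like $0$ while $i+1$ answers like $n$. The answers need not be monotone.

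\subsection{Budgeted Tree Search Framework}
\label{sec:framework}

Both results rest on a classical routine that calls $\Test$. Put $N=2\Delta L$.

\begin{theorem}[Budgeted Search]
\label{thm:search}
For each $k\ge1$ there is an algorithm $\Search(k)$ that returns a marked node or ``not found'', with the following properties.
\begin{enumerate}
\item It calls $\Test$ at most $N\lceil\log N\rceil$ times. If these calls use error parameter $\eta$, it makes $O(kL\log^2L\,\log(1/\eta))$ queries.
\item If one of the first $Q$ nodes explored by $\CA$ is marked, $k^2\ge Q$, and all calls to $\Test$ are correct, then it returns a marked node.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pruned}. Both applications run in phases $m=0,1,2,\dots$, with $k=2^m$. A phase makes at most $S$ tests, for a known $S$, and gives each of them the error parameter
\begin{equation}
\label{eq:eta}
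\eta_m=\frac{\delta}{2S(m+1)^2}.
\end{equation}
Since $\sum_mS\eta_m<\delta$, with probability at least $1-\delta$ all tests in all phases are correct. We assume this event in the next two proofs.

\subsection{Universal Speedup for Heuristic Tree Search}
\label{sec:ts}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ts}}]
In case $\CA$ notices a marked node before exploring it, also mark the parents of marked nodes. Then $\CA$ explores a marked node, and any marked node yields an originally marked one with $O(1)$ queries. In phase $m$ run $\Search(2^m)$, with $S=N\lceil\log N\rceil$, and stop when a node is returned. By Theorem~\ref{thm:search}, this happens by phase $\lceil\frac12\log Q\rceil$. The values of $k$ up to that phase sum to $O(\sqrt Q)$, which gives the bound.
\end{proof}

\subsection{Universal Speedup for Branch-and-Bound}
\label{sec:bnb}

Let $\CT_c$ be the set of nodes of cost at most $c$. It is either empty or a subtree with root $r$. Each phase of Algorithm~\ref{alg:bnb} certifies a lower bound $c$ on the optimum, and then looks for a leaf within $\epsilon$ of it. We use~\eqref{eq:eta} with $S=N\lceil\log N\rceil+\lceil\log c_{\max}\rceil$.

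\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Oracles $\branch$ and $\cost$, the heuristic, bounds $d,c_{\max},h_{\max}$, precision $\epsilon$, failure probability $\delta$.}
\KwResult{An $\epsilon$-optimal leaf.}
\For{$m=0,1,2,\dots$}{
Set $k=2^m$, and mark the leaves of $\CT$.\;
Bisect $\{0,\dots,c_{\max}\}$, using $\Test(\CT_c,k\sqrt d)$, to find $c$ such that $\CT_{c-1}$ is cleared and $\CT_c$ is not. Empty trees, such as $\CT_0$, count as cleared, and $\CT_{c_{\max}}$ counts as not cleared.\label{line:bisect}\;
Mark instead the nodes having a child that is a leaf of $\CT$ of cost at most $c+\epsilon$.\;
If $\Search(k)$ returns a node, return such a child of it.\;
}
\caption{Quantum Branch-and-Bound}
\label{alg:bnb}
\end{algorithm}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bnb}}]
In each phase $\CT_{c-1}$ is cleared, so every leaf of $\CT$ costs at least $c$. A returned leaf costs at most $c+\epsilon$ and is therefore $\epsilon$-optimal.

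Now consider a phase with $k^2\ge Q$. Let $z$ be the leaf returned by $\CA$, and let $c'<\cost(z)-\epsilon$. When $\CA$ stops, it has explored all of $\CT_{c'}$, because a shallowest unexplored node of $\CT_{c'}$ would be active and would violate~\eqref{eq:stop}. So $|\CT_{c'}|\le Q\le k^2$. Moreover $\CT_{c'}$ contains no leaf of $\CT$, since $z$ is the cheapest leaf that $\CA$ found. Thus $\CT_{c'}$ is cleared if it is tested, and the value found in line~\ref{line:bisect} satisfies $c\ge\cost(z)-\epsilon$. The parent of $z$ is then marked, and $\CA$ has explored it. By Theorem~\ref{thm:search}, the phase returns a leaf.

Phase $m$ makes $O\big(2^m(L\log^2L+\sqrt d\log c_{\max})\log(1/\eta_m)\big)$ queries. Summing over $m\le\lceil\frac12\log Q\rceil$ gives the bound.
\end{proof}

\subsection{Pruned Depth-First Search}
\label{sec:pruned}

\paragraph{Outline of Proof.} Let $x$ be the first marked node that $\CA$ explores, and let $v$ be an ancestor of $x$. Suppose that we knew the largest value of $\heur$ still to come on the path from $v$ to $x$. We could then ignore every node below $v$ with a larger value, and a wrong turn to the left would lead only to nodes that $\CA$ explores before $x$. We do not know this value, so we guess it by halving an interval, trying the lower half first. The wrong guesses have small total size, but their individual sizes are unknown, and testing each with the full budget would cost about $\sqrt Q\,d^{3/2}$. Instead we keep descending, and let a later test cut the stack back to the mistake.

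\subsubsection{The Tree of Guesses}

A \emph{state} is a triple $(v,a,b)$, with $v\in\CT$ and integers $1\le a\le b\le h_{\max}$. It represents the guess that the path to $x$ passes through $v$, and that the largest value of $\heur$ after $v$ on this path lies in $[a,b]$.

\begin{definition}[Tree of Guesses]
The ordered tree $\CG$ has root $(r,1,h_{\max})$. The children of $(v,a,b)$ are as follows.
\begin{itemize}
\item \emph{Split.} If $a<b$, they are $(v,a,s)$ and $(v,s+1,b)$, in this order, where $s=\lfloor(a+b)/2\rfloor$.
\item \emph{Move.} If $a=b$, there is one for each child $u$ of $v$ with $\heur(u)\le b$, from left to right. It is $(u,b,b)$ if $\heur(u)<b$, and $(u,1,b)$ if $\heur(u)=b$.
\end{itemize}
The \emph{region} $R(w)$ of a state $w=(v,a,b)$ is the subtree of $\CT$ consisting of $v$ and all nodes reachable from $v$ by stepping down only to nodes with $\heur\le b$.
\end{definition}

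Under both rules, the region of a child is contained in the region of its parent.

For the analysis, suppose that $x\ne r$ is among the first $Q$ nodes explored. Let $r=v_0,\dots,v_p=x$ be its path, and for $i<p$ put
\[
\beta_i=\max\{\heur(v_{i+1}),\dots,\heur(v_p)\}.
\]
The \emph{true path} in $\CG$ starts at the root and passes through states $(v_i,a,b)$ with $a\le\beta_i\le b$, until it first reaches a state with node $x$. At a split it takes the half containing $\beta_i$. At a move, where $b=\beta_i$, it takes the child with node $v_{i+1}$. The invariant is preserved, because $\beta_{i+1}\le\beta_i$, with equality if $\heur(v_{i+1})<\beta_i$.

There are at most $\ell$ splits and one move at each $v_i$, so the true path has at most $L$ steps. We call its states \emph{true}. Their regions all contain $x$. A \emph{decoy} is a sibling to the left of a true state, so there are at most $(\Delta-1)L$ decoys.

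\begin{lemma}[Decoys are small]
\label{lem:decoy}
The region of a decoy contains only nodes that $\CA$ explores strictly before $x$. Each node lies in the regions of at most $\ell+1$ decoys. Consequently these regions contain no marked node, and
\[
\sum_{w\text{ decoy}}d\,|R(w)|\ \le\ LQ .
\]
\end{lemma}

\begin{proof}
Let $y_i$ be the first of $v_{i+1},\dots,v_p$ with $\heur(y_i)=\beta_i$. Take a decoy $w$ whose parent in $\CG$ has node $v_i$, and consider the moment when $\CA$ selects $y_i$. The node $v_i$ is already explored, and the root of $R(w)$ is $v_i$ or a child of $v_i$. So if $R(w)$ had an unexplored node, a shallowest such node $u$ would be active, and $u\ne v_i$. If $w$ comes from a split, it is the lower half and $\beta_i$ lies in the upper half, so $\heur(u)<\beta_i$. If $w$ comes from a move, then $\heur(u)\le\beta_i$ and $u$ lies to the left of $y_i$. In both cases $\CA$ would prefer $u$ to $y_i$, a contradiction. Hence all of $R(w)$ is explored before $y_i$, which is $x$ or an ancestor of $x$.

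The regions of decoys from moves lie in different subtrees hanging off the path $v_0,\dots,v_p$, so a node is in at most one of them. The region of a decoy from a split at $v_i$ avoids $y_i$ and its descendants. After leaving $v_i$, the true path keeps $a=b=\beta_i$ until it reaches $y_i$, so all its later splits are at $y_i$ or below. Thus decoys from splits at different nodes have disjoint regions. There are at most $\ell$ splits at each node, which proves the second claim. The sum of the sizes is therefore at most $(\ell+1)Q$.
\end{proof}

\subsubsection{Main Proof}

Let $\lambda(n)$ be the largest power of two dividing $n$, so that $\lambda$ takes the values $1,2,1,4,1,2,1,8,\dots$. Algorithm~\ref{alg:search} searches $\CG$ depth first. Its stack is always a path from the root of $\CG$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{The tree $\CT$ with a marking, the heuristic, bounds $d,h_{\max}$, budget $k$, error parameter $\eta$.}
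\KwResult{A marked node, or ``not found''.}
If $r$ is marked, return it. Otherwise push the root of $\CG$ onto an empty stack.\;
\For{$n=1,\dots,N$}{
Let $w_0,\dots,w_j$ be the stack, from bottom to top.\;
Bisect $\{0,\dots,j+1\}$, using $\Test(R(w_i),k\lambda(n))$, to find $i$ such that $i$ is not cleared and $i+1$ is. Index $0$ counts as not cleared, and index $j+1$ counts as cleared.\;
Pop all states above $w_i$.\;
If $w_i$ has a child that has never been pushed, push the leftmost such child. If the node of that child is marked, return it.\;
}
Return ``not found''.\;
\caption{$\Search(k)$}
\label{alg:search}
\end{algorithm}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:search}}]
The algorithm checks the mark of any node that it returns.

\medskip\noindent\textbf{Correctness.} Assume the hypotheses of part 2, and that $r$ is unmarked. A true state is never cleared, since its region contains $x$. The true states on the stack form its bottom part, and the lowest state popped in a round has been cleared. So \emph{no true state is ever popped}. Until the algorithm returns, it therefore makes progress in two ways.
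\begin{enumerate}
\item[(a)] If a true state is pushed in round $n$ (with $n=0$ for the root), its first child is pushed in round $n+1$.
\item[(b)] If a decoy $w$ is pushed in round $n$, its next sibling is pushed by round $n+t_w$. Here $t_w\ge1$ is the least power of two with $(kt_w)^2\ge d|R(w)|$.
\end{enumerate}
To see (b), note that one of $n+1,\dots,n+t_w$ is divisible by $t_w$. Suppose that $w$ is still on the stack when that round begins. The regions of $w$ and of all states above it lie in $R(w)$, which has no marked node by Lemma~\ref{lem:decoy}. The budget is at least $kt_w$, so each of these states is cleared if tested. The states below $w$ are true and are not cleared. The bisection therefore cuts the stack just below $w$. Whether $w$ is popped in this round or an earlier one, its parent stays on the stack, and its next sibling is pushed in the same round.

Write $q_w=d|R(w)|/k^2$. Then $t_w\le1+2\sqrt{q_w}\le2+q_w$, and $\sum_wq_w\le LQ/k^2\le L$ by Lemma~\ref{lem:decoy}. By (a) and (b), the last true state is pushed by round
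\[
L+\sum_{w\text{ decoy}}t_w\ \le\ L+2(\Delta-1)L+L\ =\ N,
\]
unless a marked node has been returned already. The node of that state is $x$, which is marked.

\medskip\noindent\textbf{Query Complexity.} Each round pushes at most one state, so $j+1\le N$ and each round makes at most $\lceil\log N\rceil$ tests. It makes $O(1)$ other queries. Each power of two $t\le N$ equals $\lambda(n)$ for at most $N/t$ values $n\le N$, so $\sum_{n\le N}\lambda(n)\le N(1+\log N)$. By Primitive~\ref{prim:test}, the total number of queries is $O(kN\log^2N\,\log(1/\eta))$, whatever the outcomes of the tests. Since $N=O(L)$, this proves part 1.
\end{proof}

\begin{remark}[Discarding nodes]
Solvers often discard active nodes that cost at least as much as the incumbent, a step that is absent from the model of Section~\ref{sec:model}. Theorem~\ref{thm:bnb} holds for such solvers too, if Algorithm~\ref{alg:bnb} runs $\Search$ on $\CT_{c+\epsilon}$ instead of $\CT$. No node cheaper than $z$ is ever discarded, so the proof that $c\ge\cost(z)-\epsilon$ is unchanged. Until the solver explores a marked node, it has no incumbent of cost at most $c+\epsilon$. Up to that point it discards nothing from $\CT_{c+\epsilon}$, and it explores the nodes of that tree in the order given by the heuristic. So Theorem~\ref{thm:search} applies to $\CT_{c+\epsilon}$ with the same $Q$.
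\end{remark}

\end{document}
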